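# On the $1/f^\alpha$ power laws of the passive ball and stick neuron: a short derivation from the two ends of the cable

Claude

*Autonomous unpublished manuscript*

## Abstract

Power spectral densities (PSDs) of neural recordings often decay like $1/f^\alpha$. Pettersen, Lindén, Tetzlaff and Einevoll showed that a passive ball and stick neuron with homogeneously distributed noisy input has PSD transfer functions of this form as $f\to\infty$. If both soma and dendrite receive input, and the input coherence stays bounded away from one, the exponents are $1/2$ for the soma membrane current, $3/2$ for the current-dipole moment and $2$ for the soma potential. We give a short, self-contained proof. It yields all the amplitudes, covers purely somatic, purely dendritic and fully correlated input, and provides exact expressions at every frequency.

The proof never solves for the potential along the dendrite. All three measurements are boundary values, and one integration of the cable equation gives two linear equations for them. These equations decouple at high frequency, up to an exponentially small error. Under the same input assumptions, the argument gives the exponents $1/2$, $3/2$ and $2$ for any finite passive tree of straight cylinders, provided the dipole is measured in a direction not perpendicular to all terminal branches.

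## Popular summary

The electrical noise of nerve cells often weakens with frequency according to a power law. A standard model, a passive cable attached to a cell body, is known to produce such laws at high frequencies when noise enters evenly along the cable. The known calculation is long, and here we replace it by a short one. The measured signals depend only on what happens at the two ends of the cable, and at high frequencies each end responds only to noise entering nearby. The power laws then follow from integrating a decaying exponential.

## I. Introduction

Many fluctuating quantities in nature have a PSD that follows a *power law*,

$$S(f)\propto f^{-\alpha}, \tag{1}$$

over a wide range of frequencies $f$. Examples from neuroscience include the electroencephalogram (EEG) [1] and the membrane noise of single cells [2]. Some of this frequency dependence comes from filtering by dendrites, which is classically described by Rall's cable theory [3]. The voltage spectra of cables with distributed random input have been studied analytically [4,5] and numerically [6].

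Pettersen, Lindén, Tetzlaff and Einevoll [7] treated three measurements on the passive ball and stick neuron: the soma membrane current $I$, the soma potential $V$, and the current-dipole moment $p$, which sets the cell's contribution to the EEG. Their inputs have a common PSD and a common pairwise coherence $c$, with one uniform density on the dendrite and another on the soma. Their main result is that the transfer functions from input PSD to output PSD obey power laws as $f\to\infty$, with explicit amplitudes. When both densities are positive and $c$ is bounded away from one, the exponents are $\alpha^I_\infty=1/2$, $\alpha^p_\infty=3/2$ and $\alpha^V_\infty=2$. Together with the limiting input configurations, every multiple of $1/2$ from $1/2$ to $3$ occurs.

The derivation in [7] is the only one of this full result that we know. It cuts the dendrite at the input site, solves the cable equation on both pieces, and integrates the membrane current to find the dipole moment. Summing over input sites then takes six integrals of products of complex hyperbolic functions, and the resulting formulas are expanded by computer algebra.

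In the present paper we prove the same result using only the two ends of the dendrite. The ingredients are classical. Replacing the internal sources of a noisy two-port by two terminal sources, or by two waves, is standard in circuit theory [8,9]. Expressing a dipole moment through axial currents is standard in EEG modeling [10]. Half-integer exponents are familiar from boundary layers in diffusion noise [11]. Our contribution is to combine these ideas so that the calculations above are no longer needed.

The paper is organized as follows. In Models we define the neuron, derive the two boundary equations and sum over inputs. In Results we read off the power laws and then extend the argument to branched dendrites. In the Discussion we compare with earlier derivations. The complete proof of the ball and stick power laws consists of Secs. II.A–C and III.A, and it uses no cited result.

## II. Models

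The neuron is an iso-potential soma of area $\pi d_{\rm s}^2$, joined to a cylindrical stick of diameter $d$ and length $l$ whose far end is sealed. The membrane is passive, with specific resistance $R_{\rm m}$ and capacitance $C_{\rm m}$ everywhere, and the inner resistivity is $R_{\rm i}$. These parameters are positive and finite. Inputs have area density $\rho_{\rm s}\ge0$ on the soma and $\rho_{\rm d}\ge0$ on the stick. All parameters are held fixed as the frequency grows.

### A. Cable equation and measured quantities

The length constant is $\lambda=\sqrt{dR_{\rm m}/4R_{\rm i}}$, and the infinite-stick conductance is $G_\infty=\pi d\lambda/R_{\rm m}$. As in [7], we put $X=x/\lambda$, $L=l/\lambda$, $B=d_{\rm s}^2/(d\lambda)$ and $W=2\pi fR_{\rm m}C_{\rm m}$. With $j^2=-1$, let

$$q=\sqrt{1+jW}=a+jb,\qquad r=|q|^2=\sqrt{1+W^2},\qquad a=\sqrt{\frac{r+1}{2}}\ge1,\qquad Y=Bq. \tag{2}$$

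Let $v(X)/G_\infty$ be the complex amplitude of the membrane potential at frequency $W$. Suppose a current $\zeta$ enters the soma, at $X=0$, and a current $g(X)$ per unit $X$ enters the stick. The cable equation, the sealed end and the current balance in the soma read

$$q^2v-v''=g,\qquad v'(L)=0,\qquad v'(0)=Yq\,v(0)-\zeta. \tag{3}$$

The net outward membrane current, input included, is $v'(0)$ in the soma and has density $v''$ on the stick. The dipole moment is its first moment. After an integration by parts, all three measurements are therefore boundary values:

$$I=v'(0),\qquad \frac p\lambda=\int_0^L Xv''\,dX=v(0)-v(L),\qquad G_\infty V=v(0). \tag{4}$$

### B. Response to a single input current

Define

$$\epsilon=e^{-qL},\qquad \xi=\int_0^Le^{-qX}g\,dX,\qquad \eta=\int_0^Le^{-q(L-X)}g\,dX. \tag{5}$$

A unit input in the soma has $(\zeta,\xi,\eta)=(1,0,0)$. A unit input at $X_0\in(0,L)$ has $g=\delta(X-X_0)$, so that $(\zeta,\xi,\eta)=(0,e^{-qX_0},e^{-q(L-X_0)})$.

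The cable equation says that $[e^{\mp qX}(qv\pm v')]'=\mp e^{\mp qX}g$. Integrating over the stick gives

$$\begin{aligned}
qv(0)+v'(0)&=\xi+\epsilon\,[qv(L)+v'(L)],\\
qv(L)-v'(L)&=\eta+\epsilon\,[qv(0)-v'(0)].
\end{aligned} \tag{6}$$

Put $P=(1+Y)\,qv(0)$ and $Q=qv(L)$. With the boundary conditions in Eq. (3), this becomes

$$P=\zeta+\xi+\epsilon Q,\qquad Q=\eta+\epsilon\zeta+\epsilon\,\frac{1-Y}{1+Y}\,P. \tag{7}$$

Since $\operatorname{Re}Y>0$, we have $|1-Y|<|1+Y|$. Also $|\epsilon|=e^{-aL}\le e^{-L}<1$. For any unit input, $m=\max(|P|,|Q|)$ thus satisfies $m\le1+e^{-L}m$, so $m$ is bounded independently of $W$ and $X_0$. (With no input, the same estimate forces $m=0$, hence $v(0)=v'(0)=0$ and $v=0$. The linear problem (3) is therefore uniquely solvable.)

We write $\simeq$ for equality up to an error $O(e^{-aL})$, uniform in $X_0$. Since $m$ is bounded, Eq. (7) gives

$$P\simeq\zeta+\xi,\qquad Q\simeq\eta .$$

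Now $v(0)=P/[q(1+Y)]$, $v(L)=Q/q$ and $v'(0)=YP/(1+Y)-\zeta$, where every coefficient has modulus at most one. By Eq. (4), the responses $T$ to a unit input are

$$T_I\simeq\frac{Y\xi-\zeta}{1+Y},\qquad
\frac{T_p}{\lambda}\simeq\frac{\zeta+\xi}{q(1+Y)}-\frac\eta q,\qquad
G_\infty T_V\simeq\frac{\zeta+\xi}{q(1+Y)}. \tag{8}$$

### C. Response to spatially distributed input

Let every input have PSD $s(W)$, and let every pair of distinct inputs have cross-spectrum $c(W)s(W)$, with $0\le c\le1$. If the individual responses are $T_k$, the output PSD is $S=sH$, where

$$H=(1-c)\sum_k|T_k|^2+c\,\Big|\sum_kT_k\Big|^2 .$$

There are $n_{\rm s}=\rho_{\rm s}\pi d_{\rm s}^2$ inputs on the soma and $n_{\rm d}=\rho_{\rm d}\pi d\lambda$ inputs per unit $X$ on the stick. As in [7], homogeneous input means that sums over the stick are integrals. The PSD transfer function is thus

$$H=(1-c)(H_{\rm uc,s}+H_{\rm uc,d})+cH_{\rm c}, \tag{9}$$

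with uncorrelated somatic, uncorrelated dendritic and correlated parts

$$H_{\rm uc,s}=n_{\rm s}|T^{\rm s}|^2,\qquad
H_{\rm uc,d}=n_{\rm d}\int_0^L|T|^2dX_0,\qquad
H_{\rm c}=\Big|n_{\rm s}T^{\rm s}+n_{\rm d}\int_0^LT\,dX_0\Big|^2. \tag{10}$$

Here $T^{\rm s}$ is the response to somatic input and $T$ the response to input at $X_0$.

Each response in Eq. (8) has the form $\sigma\zeta+\mu\xi+\nu\eta$, with bounded coefficients that do not depend on $X_0$. For input on the stick, $|\xi\eta|=e^{-aL}\simeq0$ and

$$\begin{aligned}
\int_0^L\xi\,dX_0=\int_0^L\eta\,dX_0&=\frac{1-\epsilon}{q}\simeq\frac1q,\\
\int_0^L|\xi|^2dX_0=\int_0^L|\eta|^2dX_0&=\frac{1-|\epsilon|^2}{2a}\simeq\frac1{2a}.
\end{aligned} \tag{11}$$

All these quantities are bounded, so $\simeq$ is preserved by products and by integration over $[0,L]$. Hence

$$H_{\rm uc,s}\simeq n_{\rm s}|\sigma|^2,\qquad
H_{\rm uc,d}\simeq n_{\rm d}\,\frac{|\mu|^2+|\nu|^2}{2a},\qquad
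H_{\rm c}\simeq\Big|n_{\rm s}\sigma+n_{\rm d}\,\frac{\mu+\nu}{q}\Big|^2. \tag{12}$$

Equal densities produce an exact cancellation. By linearity, $H_{\rm c}$ is the squared modulus of the response to $g=n_{\rm d}$, $\zeta=n_{\rm s}$. If $\rho_{\rm s}=\rho_{\rm d}$, then $n_{\rm s}=Bn_{\rm d}$, and the constant $v=n_{\rm d}/q^2$ solves Eq. (3). In this case $H^I_{\rm c}=H^p_{\rm c}=0$ at every frequency.

### D. PSD transfer functions at arbitrary frequency

The power laws do not require exact formulas, but these follow by solving Eq. (7) with $\epsilon$ retained. With $K=1+Y-(1-Y)\epsilon^2\ne0$, we get

$$\begin{aligned}
K\,T_I&=-(1-\epsilon^2)\,\zeta+Y\xi+\epsilon Y\eta,\\
qK\,T_p/\lambda&=(1-\epsilon)^2\zeta+(1-\epsilon+\epsilon Y)\,\xi-(1-\epsilon+Y)\,\eta,\\
qK\,G_\infty T_V&=(1+\epsilon^2)\,\zeta+\xi+\epsilon\eta .
\end{aligned} \tag{13}$$

In this subsection only, let $\sigma,\mu,\nu$ be the exact coefficients of $\zeta,\xi,\eta$ in $T$. Using Eq. (11) and $\int_0^L\xi\eta^*dX_0=e^{-aL}\sin(bL)/b$, we obtain

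$$\begin{aligned}
H_{\rm uc,s}&=n_{\rm s}|\sigma|^2,\qquad
H_{\rm c}=\Big|n_{\rm s}\sigma+n_{\rm d}(\mu+\nu)\frac{1-\epsilon}{q}\Big|^2,\\
H_{\rm uc,d}&=n_{\rm d}\Big[(|\mu|^2+|\nu|^2)\frac{1-e^{-2aL}}{2a}+2\operatorname{Re}(\mu\nu^*)\,e^{-aL}\,\frac{\sin bL}{b}\Big].
\end{aligned} \tag{14}$$

At $W=0$, $\sin(bL)/b$ is read as $L$. Equations (13) and (14) give all nine PSD transfer functions exactly.

## III. Results

### A. Power laws for the ball and stick neuron

Let $M=|1+Y|^2=B^2r+2aB+1$, and insert the coefficients of Eq. (8) into Eq. (12). For the correlated part, note that $(\mu+\nu)/q$ equals $-B\sigma$ for both $I$ and $p$, and equals $\sigma/q$ for $V$. Up to errors $O(e^{-aL})$, the nine transfer functions are

$$\begin{array}{c|ccc}
 & {\rm uc,s} & {\rm uc,d} & {\rm c}\\ \hline
H^I & \dfrac{n_{\rm s}}{M} & \dfrac{n_{\rm d}B^2r}{2aM} & \dfrac{(n_{\rm s}-Bn_{\rm d})^2}{M}\\[3mm]
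H^p/\lambda^2 & \dfrac{n_{\rm s}}{rM} & \dfrac{n_{\rm d}(1+M)}{2arM} & \dfrac{(n_{\rm s}-Bn_{\rm d})^2}{rM}\\[3mm]
G_\infty^2H^V & \dfrac{n_{\rm s}}{rM} & \dfrac{n_{\rm d}}{2arM} & \dfrac{|n_{\rm s}q+n_{\rm d}|^2}{r^2M}
\end{array} \tag{15}$$

Since $a\ge\sqrt{W/2}$, the errors decay faster than every power of $W$. Equation (15) therefore determines the high-frequency expansions to all orders.

By Eq. (2), as $W\to\infty$,

$$r\sim W,\qquad 2a\sim\sqrt{2W},\qquad M\sim B^2W,\qquad |n_{\rm s}q+n_{\rm d}|^2\sim n_{\rm s}^2W\quad(n_{\rm s}>0), \tag{16}$$

each with relative error $O(W^{-1/2})$. If $n_{\rm s}=0$, the last quantity equals $n_{\rm d}^2$. Substituting in Eq. (15), with $n_{\rm s}=B\pi d\lambda\rho_{\rm s}$ and $n_{\rm d}=\pi d\lambda\rho_{\rm d}$, proves the main result: *for the neuron of Sec. II, each of the nine PSD transfer functions satisfies*

$$H=A\,W^{-\alpha_\infty}\big[1+O(W^{-1/2})\big],\qquad W\to\infty, \tag{17}$$

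*with $A$ and $\alpha_\infty$ as in Table I.* Where $A=0$, the function vanishes identically, either because it has no input or by the cancellation in Sec. II.C.

**Table I.** Amplitudes and exponents.

| Function | Amplitude $A$ | $\alpha_\infty$ |
|---|---|---|
| $H^I_{\rm uc,d}$ | $\rho_{\rm d}\pi d\lambda/\sqrt2$ | $1/2$ |
| $H^I_{\rm uc,s}$ | $\rho_{\rm s}\pi d\lambda/B$ | $1$ |
| $H^I_{\rm c}$ | $(\rho_{\rm s}-\rho_{\rm d})^2\pi^2d^2\lambda^2$ | $1$ |
| $H^p_{\rm uc,d}$ | $\rho_{\rm d}\pi d\lambda^3/\sqrt2$ | $3/2$ |
| $H^p_{\rm uc,s}$ | $\rho_{\rm s}\pi d\lambda^3/B$ | $2$ |
| $H^p_{\rm c}$ | $(\rho_{\rm s}-\rho_{\rm d})^2\pi^2d^2\lambda^4$ | $2$ |
| $H^V_{\rm uc,d}$ | $\rho_{\rm d}R_{\rm m}^2/(\sqrt2\,\pi d\lambda B^2)$ | $5/2$ |
| $H^V_{\rm uc,s}$ | $\rho_{\rm s}R_{\rm m}^2/(\pi d\lambda B)$ | $2$ |
| $H^V_{\rm c}$, $\rho_{\rm s}>0$ | $\rho_{\rm s}^2R_{\rm m}^2$ | $2$ |
| $H^V_{\rm c}$, $\rho_{\rm s}=0$ | $\rho_{\rm d}^2R_{\rm m}^2/B^2$ | $3$ |

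For mixed input, the terms of Eq. (9) are nonnegative and cannot cancel. If $\rho_{\rm s},\rho_{\rm d}>0$ and $\sup_Wc(W)<1$, the smallest exponents in Table I give

$$\begin{aligned}
H^I&\sim(1-c)\,A^I_{\rm uc,d}\,W^{-1/2},\\
H^p&\sim(1-c)\,A^p_{\rm uc,d}\,W^{-3/2},\\
H^V&\sim\big[(1-c)\,A^V_{\rm uc,s}+c\,\rho_{\rm s}^2R_{\rm m}^2\big]\,W^{-2}.
\end{aligned} \tag{18}$$

The prefactors are constant if $c$ is constant, and in general they lie between positive constants. The same comparison gives the other cases in Table II. Finally, since $S=sH$, an input spectrum $s\propto f^{-\beta}$ adds $\beta$ to the exponent of each output PSD. This completes the proof.

**Table II.** Exponents $(\alpha^I_\infty,\alpha^p_\infty,\alpha^V_\infty)$ of the total transfer functions. In the entry marked †, $H^I$ and $H^p$ vanish identically if $\rho_{\rm s}=\rho_{\rm d}$.

| Input onto | $\sup c<1$ | $c\equiv1$ |
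|---|---|---|
| soma and stick | $(1/2,\ 3/2,\ 2)$ | $(1,\ 2,\ 2)$ † |
| soma only | $(1,\ 2,\ 2)$ | $(1,\ 2,\ 2)$ |
| stick only | $(1/2,\ 3/2,\ 5/2)$ | $(1,\ 2,\ 3)$ |

### B. Power laws for branched dendrites

A branched neuron was studied numerically in [7]. Because Eq. (6) holds on any cylinder, our argument also applies to this case.

Attach to the soma a finite tree of $E\ge1$ straight cylinders with sealed tips and common $R_{\rm m}$, $C_{\rm m}$ and $R_{\rm i}$. At junctions the potential is continuous and current is conserved. Assume that the soma and each cylinder have a positive, uniform input density, and that $\sup c<1$. Let $p$ be the dipole component along a unit vector $\vec u$ that is not perpendicular to all terminal cylinders.

Write $\lambda_e,L_e,G_e,n_e$ for the values of $\lambda,L,G_\infty,n_{\rm d}$ on cylinder $e$. The nodes $k$ are the soma ($k=0$), the junctions and the tips, and $V_k$ is the potential at node $k$. Put

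$$\mathcal G_k=\sum_{e\ni k}G_e,\qquad N_k=\sum_{e\ni k}n_e,\qquad B=\frac{\pi d_{\rm s}^2}{R_{\rm m}\mathcal G_0},\qquad Y=Bq,\qquad L=\min_eL_e .$$

For a unit input, let $\xi_{ek}=e^{-qD}$ if the input lies on $e$ at electrotonic distance $D$ from its end $k$, and let $\xi_{ek}=0$ otherwise. Let $J_{ek}$ be the axial current from $e$ into $k$, and set $P_{ek}=qG_eV_k+J_{ek}$. If $k'$ is the other end of $e$, then Eq. (6) and current balance give

$$\begin{aligned}
P_{ek}&=\xi_{ek}+e^{-qL_e}(2qG_eV_{k'}-P_{ek'}),\\
q\,\mathcal G_kV_k&=\sum_{e\ni k}P_{ek}\quad(k\ne0),\qquad (1+Y)\,q\,\mathcal G_0V_0=\zeta+\sum_{e\ni0}P_{e0}.
\end{aligned} \tag{19}$$

Let $m=\max|P_{ek}|$. The second line gives $|qG_eV_k|\le1+Em$ for $e\ni k$, and the first then gives $m\le1+e^{-aL}[2+(2E+1)m]$. For large $W$ it follows as before that the problem is uniquely solvable, that $m$ is bounded, and that $P_{ek}\simeq\xi_{ek}$.

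The product of two distinct $\xi_{ek}$ is $\simeq0$, and $I=Yq\,\mathcal G_0V_0-\zeta$. The rows for $I$ and $V$ in Eq. (15) therefore remain valid, with $G_\infty$ and $n_{\rm d}$ replaced by $\mathcal G_0$ and $N_0$.

For the dipole moment, integrate by parts on each cylinder as in Eq. (4). The terms containing $J_{ek}$ cancel by current balance once the soma current is included. What remains is

$$p=\sum_kw_kV_k,\qquad w_k=\sum_{e\ni k}\lambda_eG_e\,\vec u\cdot\vec t_{ek},$$

where $\vec t_{ek}$ is the unit vector pointing from $k$ along $e$. Equations (11) and (19) now give

$$H^p_{\rm uc,d}\simeq\frac1{2ar}\Big[\frac{N_0w_0^2}{M\mathcal G_0^2}+\sum_{k\ne0}\frac{N_kw_k^2}{\mathcal G_k^2}\Big]
\sim\frac{W^{-3/2}}{\sqrt2}\sum_{k\ne0}\frac{N_kw_k^2}{\mathcal G_k^2}. \tag{20}$$

The last sum is positive, since $w_k\ne0$ at some tip. The same equations show that every $V_k$ is $O(|q|^{-2})$, both for somatic input and for the sum of all inputs. Hence $H^p_{\rm uc,s}$ and $H^p_{\rm c}$ are $O(W^{-2})$. *Under the stated assumptions, the branched neuron thus has the exponents $\alpha^I_\infty=1/2$, $\alpha^p_\infty=3/2$ and $\alpha^V_\infty=2$.*

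## IV. Discussion

### A. Summary of main findings

The power laws of the passive ball and stick neuron follow from the two linear equations (7) and the elementary integrals (11). The proof also shows where each exponent in Eq. (18) comes from. An end of the stick collects input from a layer of thickness about $1/a$, so uncorrelated input delivers a power proportional to $W^{-1/2}$.

The soma absorbs almost all the current that reaches it, which gives $\alpha^I_\infty=1/2$. The sealed tip converts the arriving current to a potential with a factor $1/q$. This potential dominates the dipole moment and gives $\alpha^p_\infty=1/2+1$. The soma converts current to potential with a factor close to $1/(Bq^2)$. This gives the exponent $2$ for its own input and $1/2+2$ for uncorrelated dendritic input.

### B. Comparison with earlier derivations

The model and the power laws in Tables I and II are due to Pettersen et al. [7]. In our proof, Eq. (4) replaces their integration of the membrane current, and Eq. (6) replaces the two cable solutions and their matching through input admittances. The exponentially small coupling between the ends is removed before any response is squared. For this reason neither the six hyperbolic integrals nor a computer expansion is needed.

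Two formulas differ from the arXiv text of [7], and neither difference affects an amplitude or an exponent.

1. The high-frequency form of $H^p_{\rm uc,d}$ is printed there with the numerator $a^2+b^2-2a/B+2/B^2$. Equation (15) gives $(1+M)/B^2=a^2+b^2+2a/B+2/B^2$, as does their exact expression. The reciprocal expansion is then $A/H=W^{3/2}+(1/2-1/B^2)W^{1/2}+O(1)$.
2. The exact summary formulas for $H^I_{\rm c}$ and $H^I_{\rm uc,s}$ omit a factor $1/2$, which their high-frequency forms include.

Among later related works, Aspart et al. [12] compute the soma potential of a ball and stick neuron for inputs at the soma and the tip and for an applied field. Mouri [13] obtains $1/f$ noise from a semi-infinite diffusive line driven at its boundary. In both, the drive acts through the boundary conditions, whereas here it is distributed along the cable. The use of reflection and transmission at the nodes of a dendritic tree, implicit in Eq. (19), is familiar from Abbott et al. [14].

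### C. Concluding remarks

The power laws proved here concern passive membranes and fixed geometry as $f\to\infty$. The terms neglected on the way from Eq. (14) to Eq. (17) need not be small at experimental frequencies, especially for a small soma. For a tree, the error estimate also depends on the shortest cylinder. Apparent exponents of the ball and stick neuron at finite frequency should therefore be computed from Eqs. (13) and (14). Our results do not address which membrane mechanism produces the noise seen in recordings.
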